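# Three Norms of the Noise Determine the High-Probability Complexity of Heavy-Tailed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped AdaGrad and Adam find approximate stationary points under heavy-tailed noise at a cost polylogarithmic in the failure probability $\delta$ (Chezhegov et al., 2025). For their coordinate-wise versions, the guarantee assumes independent noise coordinates with $\alpha$-th moments at most $\sigma_i^\alpha$, and it grows with the dimension. We determine how far any method can improve these guarantees. Let $q=\frac{\alpha}{\alpha-1}$ and $r=\frac{2\alpha}{2-\alpha}$. Unless the noise is concentrated on $O(q)$ coordinates, the minimax number of oracle calls needed to bring the average gradient norm below $\varepsilon$ is

$$\frac{L\Delta}{\varepsilon^2}\left(1+\frac{\|\sigma\|_2^q}{\varepsilon^q}\right)+\left(\frac{\|\sigma\|_r^q}{\varepsilon^q}+\frac{\sqrt{L\Delta}/\varepsilon}{\ln\big(e+\sqrt{L\Delta}/\|\sigma\|_\infty\big)}\right)\ln\frac1\delta,$$

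up to factors depending only on $\alpha$. Under the usual moment bound on the norm of the noise, the same formula holds with all three norms equal to $\sigma$. The last term is absent for sub-Gaussian noise. Thus no method, with or without clipping, recovers the sub-Gaussian complexity at all confidence levels under bounded variance.

## 1 Introduction

Chezhegov et al. (2025) show that AdaGrad and Adam can need a number of steps polynomial in $1/\delta$ when the gradient noise is heavy-tailed, and that clipping reduces this dependence to a polylogarithmic one. In their bounds, a power of $\ln(1/\delta)$ multiplies every term, including the term that does not involve the noise. Their bounds for coordinate-wise stepsizes also contain powers of the dimension, and they assume independent noise coordinates.

The standard lower bounds do not tell us which of these features are necessary. They concern a constant failure probability. They also use at least $L\Delta/\varepsilon^2$ coordinates, each of which must in turn carry the entire noise budget, so they cannot certify the rate for a fixed vector of noise levels. This leaves two questions:

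> *What is the best possible dependence on the coordinate-wise noise levels?*
>
> *What does high confidence cost, and does independence make it cheaper?*

We answer both with matching lower and upper bounds.

### 1.1 Our Contributions

- **Lower bounds for all methods.** We give three constructions, one for each norm in the formula (Theorem 2.1). In particular, the exponent of $\varepsilon$ obtained by Chezhegov et al. cannot be improved even if arbitrary dependence on the dimension is allowed.

- **A matching method.** Normalized gradient descent with a cascade of clipping operators attains all three terms, with no additional logarithms (Theorem 3.1). Returning a single point costs at most a factor polylogarithmic in $L\Delta/\varepsilon^2$ on one term (Theorem 3.2).

- **A separation between heavy and light tails.** At very high confidence, bounded variance is polynomially more expensive than sub-Gaussian noise of the same level (Corollary 3.3).

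### 1.2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x_0=0$. The $k$-th oracle call, made at a point $x$, returns only a stochastic gradient $g_k(x,\xi_k)$. The seeds $\xi_k$ are independent.

**Notation.** Unmarked norms are Euclidean, and $\mathrm{clip}(x,\lambda)$ is the projection of $x$ onto the ball of radius $\lambda$ about the origin. Fix $\alpha\in(1,2]$ and put

$$q=\frac{\alpha}{\alpha-1},\qquad r=\frac{2\alpha}{2-\alpha},\qquad d_0=\lceil 3q\rceil+7,\qquad M=\frac{L\Delta}{\varepsilon^2},\qquad G=\sqrt{L\Delta}.$$

Then $1/q+1/r=1/2$, with $r=\infty$ when $\alpha=2$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines. Throughout, $\delta\le1/4$ and $M$ exceeds a sufficiently large constant depending on $\alpha$.

**Assumptions.**

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** The coordinates are partitioned into blocks with noise levels $\sigma=(\sigma_i)\ne0$. For every $k$ and $x$, the blocks $\theta_i$ of $g_k(x,\xi_k)-\nabla f(x)$ are independent and centered, and $\mathbb E\|\theta_i\|^\alpha\le\sigma_i^\alpha$.

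A single block gives the main noise model of Chezhegov et al. Blocks of size one give the model of their Appendix C.5. Call a block *small* if it has fewer than $d_0$ coordinates. One of our three lower bounds needs the following condition.

**Assumption 1.3 (Optional).** Among the small blocks, the $d_0$ largest values of $\sigma_i^2$ (all of them, if there are fewer) sum to at most $\|\sigma\|_2^2/2$.

For a single block, this means $d\ge d_0$. For coordinate-wise noise, it follows from $\|\sigma\|_2^2\ge2d_0\|\sigma\|_\infty^2$.

**What is being measured?** A method may be adaptive and randomized, and it knows all the parameters above. It returns a finite list of points $z_1,\dots,z_K$, and it *succeeds* if $\frac1K\sum_k\|\nabla f(z_k)\|\le\varepsilon$. Let $T^*$ be the least $T$ for which some method makes at most $T$ calls on every run and succeeds with probability at least $1-\delta$ on every problem satisfying Assumptions 1.1 and 1.2.

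Define $T^*_{\rm pt}$ in the same way with $K=1$. The criterion of Chezhegov et al. reads $\frac1K\sum_k\|\nabla f(z_k)\|^2\le\varepsilon^2$ in our normalization, so its complexity lies between $T^*$ and $T^*_{\rm pt}$. Our bounds are stated in terms of

$$T_1=M\left(1+\frac{\|\sigma\|_2^q}{\varepsilon^q}\right),\qquad T_2=\frac{\|\sigma\|_r^q}{\varepsilon^q}\ln\frac1\delta,\qquad T_3=\frac{\sqrt M\,\ln(1/\delta)}{\ln(e+G/\|\sigma\|_\infty)}.$$

### 1.3 Related Work

**Lower bounds.** For one block, constant $\delta$ and a dimension growing with $M$, the bound $\Omega(T_1)$ is known (Carmon et al., 2020; Arjevani et al., 2023; Zhang et al., 2020; Liu & Zhou, 2025). We borrow from the stochastic bounds the idea of hiding part of the gradient behind a Bernoulli variable.

Hidden paths in low dimension go back to Vavasis (1993); see also Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). With exact gradients, $\Omega(M)$ was recently proved for $d\ge7$ (arXiv:2612.39689), and $\widetilde\Omega(M)$ for $d\ge6$ (Ou, 2027). We need a noisy counterpart and prove it in full. We claim no novelty for its noiseless case.

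Our staircase function follows the one-dimensional example of Chewi et al. (2023), who work with exact gradients. Its use to obtain $T_3$ appears to be new.

**High-probability convergence and mean estimation.** Cutkosky & Mehta (2021) and Hübler et al. (2025) analyze normalized methods for the average gradient norm, with logarithmic factors in the complexity. Jin et al. (2026) and Liu (2026) prove bounds for particular adaptive methods.

The two-point argument and the idea of combining estimators across confidence levels come from mean estimation (Devroye et al., 2016). Our vector median is that of Nemirovski & Yudin (1983) and Hsu & Sabato (2016). For $\alpha=2$, the pair $\|\sigma\|_2,\|\sigma\|_r$ plays the role of the trace and operator norm in Lugosi & Mendelson (2019). We know of no earlier characterization of $T^*$ that is tight in both $\sigma$ and $\delta$.

## 2 Limits of All Methods

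**Theorem 2.1.** *For every block structure and every $\sigma\neq0$, we have $T^*\ge c(T_2+T_3)$. Under Assumption 1.3,*

$$T^*\ge c\,(T_1+T_2+T_3).$$

*Sketch of the proof.* For $T_2$, we take two quadratics whose gradients differ by a constant vector, and we hide each block of that vector independently. The direction that is easiest to hide gives the $\ell_r$ norm.

For $T_3$, we take a periodic function that descends with slope $2\varepsilon$ and regains the lost height on one steep ramp per period. The ramps occupy a fraction of order $1/\sqrt M$ of the line. Heavy-tailed noise conceals a ramp from one query with polynomially small probability. If all ramps stay concealed, the method sees an endless descent.

For $T_1$, we build a hard problem in dimension $d_0$ and place independent rescaled copies on disjoint groups of coordinates. We divide both $\Delta$ and $\varepsilon^2$ among the groups in proportion to their squared noise levels. Every copy then has the same ratio $L\Delta/\varepsilon^2$ and a noise-to-accuracy ratio of order $\|\sigma\|_2/\varepsilon$. Complete proofs are in Appendix B. ∎

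**Time-independent noise.** The negative results of Chezhegov et al. use noise whose law changes with the iteration. In all our examples, the law depends only on the query point.

**Why a fixed dimension is needed.** With equal coordinate levels, copies of a $D$-dimensional problem lose a factor $D^{q/2}$ in the argument above. The standard hard problems have $D\ge M$, and this loss would cancel the factor $M$ in $T_1$.

## 3 Matching Upper Bounds

**Methods.** We estimate each block of the gradient separately, using the following routine.

> **Algorithm 1 (Clipping cascade).** Input: vectors $X_1,\dots,X_n$ and a level $s$. Set $\mu_0=0$. For $k=1,\dots,n$:
>
> 1. Average $k$ fixed disjoint groups of $\lfloor n/k\rfloor$ inputs.
> 2. Among the closed balls that are centered at one of these averages and contain more than $k/2$ of them, take a smallest one. Call its center $m_k$.
> 3. Set $\lambda_k=192s(k/n)^{1/q}$ and $\mu_k=m_k+\mathrm{clip}(\mu_{k-1}-m_k,\lambda_k)$.
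>
> Return $\mu_n$.

> **Algorithm 2.** Let $K$ be the power of two in $[8M,16M)$, and let $\gamma=\varepsilon/(2L)$. For $t=0,\dots,K-1$:
>
> 1. Call the oracle $n$ times at $x_t$.
> 2. Form $\hat g_t$ by applying Algorithm 1 to each block $i$ with $s=\sigma_i$.
> 3. Set $x_{t+1}=x_t-\gamma\hat g_t/\|\hat g_t\|$, with no move if $\hat g_t=0$.
>
> Return $x_0,\dots,x_{K-1}$.

**Convergence results.** The following statements do not need Assumption 1.3. They are proved in Appendix C.

**Theorem 3.1.** *With $n=\lceil C(T_1+T_2+T_3)/M\rceil$, Algorithm 2 succeeds with probability at least $1-\delta$. Hence $T^*\le C(T_1+T_2+T_3)$.*

**Theorem 3.2 (Single output).** *We have $T^*_{\rm pt}\le C\big(T_1+T_2\ln^{q+1}M+T_3\big)$.*

**Corollary 3.3.** *Take one block, $\alpha=2$, $\sigma=\varepsilon$ and $\delta=e^{-M}$. In every dimension, $T^*=\Theta(M^{3/2}/\ln M)$. If the noise $\theta$ also satisfies $\mathbb E\exp(\|\theta\|^2/\sigma^2)\le e$, then $O(M)$ calls suffice.*

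**Discussion of the results.** Under Assumption 1.3, Theorems 2.1 and 3.1 determine $T^*$ up to constants. Confidence is free over a wide range: for every $\delta\ge e^{-\sqrt M}$, the complexity is $\Theta(T_1)$ under all three criteria.

Consider $d\ge2d_0$ independent coordinates with $\sigma_i=\bar\sigma/\sqrt d$. Then $\|\sigma\|_2=\bar\sigma$ and $\|\sigma\|_r^q=\bar\sigma^q/d$. Without independence, the lower bound $T_2$ holds with $\|\sigma\|_2$ in place of $\|\sigma\|_r$ (Appendix B.1). Independence therefore divides this term by $d$.

For $\alpha=2$, the coordinate-wise bound of Chezhegov et al. contains the terms $(\sqrt d\,MA)^{4/3}$ and $AM\bar\sigma^2/\varepsilon^2$, where $A\ge\ln(1/\delta)$. In comparison,

$$T^*\asymp M+\frac{M\bar\sigma^2}{\varepsilon^2}+\left(\frac{\bar\sigma^2}{d\varepsilon^2}+\frac{\sqrt M}{\ln(e+G\sqrt d/\bar\sigma)}\right)\ln\frac1\delta .$$

**What remains open.** We do not determine the leading term when Assumption 1.3 fails. We also do not know whether a logarithmic factor is necessary in Theorem 3.2, or whether clipped Adam itself can be tuned to attain $T^*$.

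## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bubeck, Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chewi, Bubeck, Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- Chezhegov, Klyukin, Semenov, Beznosikov, Gasnikov, Horváth, Takáč, Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025. arXiv:2406.04443.
- Cutkosky, Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.
- Devroye, Lerasle, Lugosi, Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- Even-Dar, Mannor, Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
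- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.
- Hollender, Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Hsu, Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Hübler, Fatkhullin, He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.
- Jin, Liang, Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.
- Juditsky, Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.
- Liu, Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. *ICLR*, 2025.
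- Lugosi, Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Zhang, Karimireddy, Veit, Kim, Reddi, Kumar, Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## A Auxiliary Results

Write $\varphi(y)=\ln(1+y^q)$. All our hard oracles use the following fact.

**Lemma A.1.** *Let $A,s>0$ and $|a|\le A$. Let $Z$ be a Bernoulli variable with mean $p=1-e^{-\varphi(2A/s)}$. Then $p\le(2A/s)^q$, the variable $aZ/p$ has mean $a$, and $\mathbb E|aZ/p-a|^\alpha\le s^\alpha$.*

*Proof.* Put $y=(2A/s)^q$, so that $p=y/(1+y)$. Since $y^{\alpha-1}\le1+y$,

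$$\mathbb E|Z/p-1|^\alpha=\frac{1+y^{1-\alpha}}{1+y}\le2y^{1-\alpha}=2\left(\frac{s}{2A}\right)^\alpha\le\left(\frac sA\right)^\alpha.\qquad∎$$

## B Missing Proofs from Section 2

We prove the three bounds separately. We use $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$, which holds because $\delta\le1/4$.

### B.1 Two Quadratics: $T^*\ge cT_2$

Select one coordinate from each block. If $r<\infty$, let $v$ have the entries $v_i=2\varepsilon(\sigma_i/\|\sigma\|_r)^{r/2}$ on these coordinates. If $r=\infty$, let $v$ have the single entry $2\varepsilon$ in a noisiest block. In both cases,

$$\|v\|=2\varepsilon,\qquad\sum_{i:\,v_i\ne0}(2v_i/\sigma_i)^q=(4\varepsilon/\|\sigma\|_r)^q.$$

For finite $r$, the second identity follows from $q(r/2-1)=r$.

Let $f_\pm(x)=\frac L2\|x\|^2\pm\langle v,x\rangle$. The initial gap is $2\varepsilon^2/L\le\Delta$. The oracle returns $Lx\pm(v_iZ_i/p_i)_i$, where the independent variables $Z_i$ come from Lemma A.1 with $A=v_i$ and $s=\sigma_i$. Entries with $v_i=0$ receive no noise.

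With probability at least $\exp(-T(4\varepsilon/\|\sigma\|_r)^q)$, all $Z_i$ vanish in all $T$ calls. The method then returns the same list for both signs. That list fails for at least one sign, because $\|\nabla f_+\|+\|\nabla f_-\|\ge4\varepsilon$ everywhere. Hence

$$2\delta\ge\exp\big(-T(4\varepsilon/\|\sigma\|_r)^q\big).\qquad∎$$

If the blocks may be dependent, take $v_i=2\varepsilon\sigma_i/\|\sigma\|_2$ and one common $Z$. This gives the same bound with $\|\sigma\|_2$.

### B.2 The Staircase: $T^*\ge cT_3$

The function depends on one coordinate $x$ of a noisiest block. Let $P=\Delta/(2\varepsilon)$ and $k=\lfloor\sqrt M/4\rfloor\ge8$. Divide $[0,P)$ into $k$ equal slots and extend them periodically to $\mathbb R$. Each slot has width at least $2\sqrt{\Delta/L}$.

Let $h_j$ be the $P$-periodic function whose graph has one triangle in slot $j$, of base $2\sqrt{\Delta/L}$ and height $G$, and which is zero elsewhere. It is $L$-Lipschitz, and each triangle has area $\Delta=2\varepsilon P$. Therefore

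$$f_j(x)=\int_0^x(h_j(u)-2\varepsilon)\,du$$

is periodic, $L$-smooth and at least $-\Delta$. The oracle returns $-2\varepsilon+h_j(x)Z/p$, with $Z$ from Lemma A.1 for $A=G$ and $s=\|\sigma\|_\infty$.

Fix the method's internal randomness, and consider the run in which every answer is $-2\varepsilon$. At most $k/4$ slots receive more than $4T/k$ of its queries. Its output can succeed for $f_j$ only if at least half of the list lies in slot $j$, and this holds for at most $2\le k/4$ slots.

For each of the remaining slots $j$, of which there are at least $k/2$, the oracle of $f_j$ reproduces this run with probability at least $\exp(-\frac{4T}k\varphi(2G/\|\sigma\|_\infty))$. The method then fails. Averaging over $j$ and over the internal randomness gives

$$\delta\ge\frac12\exp\left(-\frac{4T}{k}\,\varphi(2G/\|\sigma\|_\infty)\right).$$

The claim follows from $\varphi(2y)\le C\ln(e+y)$. ∎

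### B.3 A Hard Problem in Dimension $d_0$

**Proposition B.1.** *There are constants $L_0,c_0,c,M_1>0$, depending only on $\alpha$, with the following property. For all $M'\ge M_1$ and $s>0$, there exist a random $L_0$-smooth function $F$ on $\mathbb R^{d_0}$ with $F(0)-\inf F\le M'$, and an oracle for $F$ with independent coordinates of level $s$, such that every method making at most $cM'\max\{1,s\}^q$ calls and returning one point $\hat x$ satisfies*

$$\mathbb P\{\|\nabla F(\hat x)\|<c_0\}\le1/2.$$

*Proof.* Let $m=d_0-1\ge3q+6$, and write points as $(t,y)\in\mathbb R\times\mathbb R^m$. We call the coordinate $t$ time, although a method may query it freely.

The function increases with $t$ except along a thin valley. The valley passes through nested rooms. Each room has a random position, which prevents jumping ahead. Each also has a narrow exit at a random position, which prevents following its walls.

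**Step 1: Scales.** Let $\kappa$ be a large constant, fixed at the end of Step 5. In Steps 1–5, constants do not depend on $\kappa$. Define $R_i=2^{\lceil\kappa(1.2)^i\rceil}$ for $i\ge-1$, and for $i\ge0$ put

$$\nu_i=2^iR_i/R_0,\qquad D_i=2^iR_{i+1},\qquad\rho_i=\sqrt{D_i}.$$

For large $\kappa$, the sequence $\nu_{i+1}/R_i^m$ decreases, $\sum_i\nu_i/\nu_{i+1}\le1/2$, and

$$4R_{i-1}\le R_i,\qquad2\rho_i\le\rho_{i+1},\qquad\rho_i\le R_{i-1}.$$

The last inequality uses $1.2^2<2$.

Let $H$ be the largest index with $8R_0\nu_H\le M'$, and let $B=\lfloor M'/(4R_0\nu_H)\rfloor\ge2$. Build an ordered tree whose root has $B$ children of level $H$. A node of level $i\ge1$ has $\nu_i/\nu_{i-1}$ children of level $i-1$, and hence $\nu_i$ leaves. The total number of leaves satisfies $M'/(8R_0)\le B\nu_H\le2\nu_{H+1}$. Order the nodes depth-first, with parents before children.

Give each node $v$ of level $i$ an independent offset $\zeta_v$, uniform in the ball of radius $R_i$ in $\mathbb R^m$. Set $c_{\rm root}=0$ and $c_v=c_{{\rm parent}(v)}+\zeta_v$.

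**Step 2: The function.** Let $S(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, and $0\le S'\le2$. Put $U(u)=\int_0^uS$ and $\Psi(z)=1-S(\|z\|-1)$. A *bump* with depth $a$, center $c$ and radius $w$ is the function

$$a(t)\,\Psi\big((y-c(t))/w(t)\big).$$

It is flat in $y$ within distance $w$ of its center, and it vanishes beyond distance $2w$.

At each time, one bump is called the *core*. A node $v$ of level $i$ receives a core of radius $\rho_i$ and depth at least $R_i$, and runs the phases below on consecutive half-open time intervals. A leaf runs only the first phase. The depth of the core grows at rate $2$ throughout. Every other gradual change, from $u_0$ to $u_1$, follows $u_0+(u_1-u_0)S(\vartheta)$, where $\vartheta$ is the elapsed fraction of the phase.

1. *Move* (length $R_i$). The center of the core travels to $c_v$.
2. *Open* (length $R_{i-1}$). The core first splits into two bumps of the same shape: a core of depth $R_{i-1}$, and a *wide shell* holding the remaining depth. The radius of the shell then changes to $4R_{i-1}$, while that of the core changes to $\rho_{i-1}$.
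3. *Children.* The children of $v$ run in order, while the wide shell stays fixed.
4. *Fade* (length $R_{i-1}$). The depth of the wide shell is transferred to a *narrow shell* of radius $\rho_i$, concentric with the core.
5. *Grow* (length $R_{i-1}$). The radius of the core returns to $\rho_i$. At the end, the core absorbs the narrow shell.

The two shells, and the core during phases 1, 2, 4 and 5, *belong to* $v$. The phases other than *Children* have total length at most $2R_i=2^{1-i}R_0\nu_i$. Summing over levels shows that a node of level $i$ lasts at most $3R_0\nu_i$.

For $t<t_0:=1+R_H$, there is only a core, with center $0$, radius $\rho_H$ and depth $R_H+2U(t)$. The children of the root then run, ending at a time $t_1$. Afterwards the core keeps its center $c_{\rm end}$ and its radius, and its depth grows at rate $2-2S(t-t_1)$. This final core belongs to the last child of the root. Define

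$$F(t,y)=-t+2U(t)+U\big(\|y\|-b(t)\big)-\sum\text{bumps},\qquad b(t)=4R_HS\Big(\frac{t-1}{R_H}\Big).$$

We call $U(\|y\|-b(t))$ the *funnel*. Only the centers of the bumps are random.

**Step 3: Properties of $F$.**

*Nesting.* Let $v$ have level $i$. During its phases 3 and 4, every bump belonging to $v$ or to a descendant, other than the wide shell of $v$, has radius at most $R_{i-1}$ and center within $2R_{i-1}$ of $c_v$. Its support thus lies where the wide shell is flat. Likewise, for $t\ge t_0$ all supports lie where the funnel vanishes. This has two consequences at any given point:

- At most three bumps have a nonzero gradient.
- The summands of $F$ with a nonzero $y$-gradient are concentric, and their $y$-gradients point outward. The norms of these gradients therefore add up to $\|\nabla_yF\|$.

*Initial gap.* The total depth at time $t$ is $R_H+2U(t)-2U(t-t_1)$. Hence $F\ge-R_H-t_1-1$, while $F(0,0)=-R_H$. The gap is at most $2+R_H+3R_0B\nu_H\le4R_0B\nu_H\le M'$.

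*Smoothness.* Between the split and the absorption at a node of level $i$, the core and the shells of descendants have total depth at most $R_{i-1}+6R_0\nu_i\le14D_{i-1}$. The total depth of all bumps is at most $CD_H$. So every bump belonging to a node of level $i$ has depth at most $CD_i$, and the core in its phases 2, 4 and 5 has depth at most $CD_{i-1}$.

A move covers a distance of at most $3R_i$. During *Fade*, the shells have $|a'|\le CD_i/R_{i-1}$ and $|a''|\le CD_i/R_{i-1}^2$. Since $D_i=\rho_i^2\le R_{i-1}^2$, every bump satisfies

$$a\le Cw^2,\quad|a'|\le Cw,\quad|a''|\le C,\quad\|c'\|\le6,\quad|w'|\le8,\quad\|c''\|+|w''|\le C/w.$$

Its Hessian therefore has norm at most $C(|a''|+|a'|/w+a/w^2)\le C$. The remaining summands of $F$ also have bounded Hessians; for the funnel, use $S(\|y\|-b)\le2\|y\|$. The phases join in a $C^2$ manner, because $S'$ and $S''$ vanish at $0$ and $1$. By nesting, $F$ is $L_0$-smooth.

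The same estimates show that a bump $\beta$ belonging to a node of level $i$ satisfies

$$\|\nabla\beta\|\le C(|a'|+a/w)\le CD_i/w,\qquad w\le4R_{i-1}\le D_i.\tag{1}$$

*Small gradients.* We claim that $\|\nabla F\|\ge c_0$ outside the set

$$\mathcal Z=\{t\ge t_1,\ \|y-c_{\rm end}\|\le2\rho_H\}.$$

Suppose $t\le1$. If $\|y\|\le\rho_H$, then $\partial_tF=-1$. Otherwise the funnel gives $\|\nabla_yF\|\ge1$.

Suppose $1\le t<t_1$. For each summand, the part of its time derivative caused by a changing center or radius is at most $22$ times the norm of its $y$-gradient. These norms add, so

$$|\partial_tF-\Pi|\le22\|\nabla_yF\|,\qquad\Pi=1-2\Psi_{\rm core}+\omega(\Psi_{\rm wide}-\Psi_{\rm narrow}).$$

Here the subscripted $\Psi$'s are the shape factors of the corresponding bumps, and $\omega\ge0$ is the transfer rate, which is zero outside *Fade*. The last term of $\Pi$ is nonnegative, and it vanishes on the support of the core.

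If $\Psi_{\rm core}\notin[1/4,3/4]$, then $|\Pi|\ge1/2$, and so $\|\nabla F\|\ge1/46$. Otherwise, since the core always has $a\ge w$,

$$\|\nabla_yF\|\ge\min\{S'(u):1/4\le S(u)\le3/4\}>0.$$

For $t\ge t_1$ and outside $\mathcal Z$, the same argument applies with $\Pi=1$. This proves the claim.

**Step 4: The oracle.** The oracle returns $\nabla F$ with one modification. For every bump $\beta$ belonging to a node and every coordinate $l$, the term $\partial_l\beta$ is multiplied by $Z_{\beta,l}/p_\beta$. These independent variables come from Lemma A.1, with level $s/3$ and with $A=CD_i/w$ as in (1). At phase boundaries we use right derivatives in $t$.

The coordinates of the noise are independent. At most three bumps contribute at a point, so each coordinate has level $s$ by Minkowski's inequality.

A bump is *shown* if the query lies in its support and some $Z_{\beta,l}$ equals $1$. A bump that is not shown contributes nothing to the answer. With $\hat s=\max\{1,s\}$,

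$$\mathbb P\{\text{some }Z_{\beta,l}=1\}\le C(D_i/w)^q\,\hat s^{-q}.\tag{2}$$

**Step 5: One query.** Each bump belonging to $v$ has an *owner*. For the wide shell, and for the core in *Move* and *Open*, the owner is $v$. For the other bumps, it is the last leaf of $v$. A bump depends only on the offsets of nodes up to and including its owner.

Call a leaf *good* if neither it nor any of its ancestors is a last child. Let $\ell_1<\dots<\ell_N$ be the good leaves. By Step 1, they make up at least a quarter of all leaves, so $N\ge M'/(32R_0)$.

Fix $k$, and call the nodes $v\ge\ell_k$ *hidden*. Let $A_0=\ell_k$, and let $A_i$ be its ancestor of level $i$. The hidden nodes are $\ell_k$, the later siblings of the $A_i$, and their descendants. For a bump $\beta$ with a hidden owner, let $W(\beta)$ be the number of good leaves from $\ell_k$ to that owner, inclusive. Let $\beta_k$ be the core in the *Move* of $\ell_k$, so that $W(\beta_k)=1$.

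Fix a query point and all offsets that are not hidden. We bound $W(\beta)\,\mathbb P\{\beta\text{ is shown}\}$ for a bump $\beta\ne\beta_k$ that has a hidden owner and belongs to a node $v$ of level $i$. The center of $\beta$ is a linear combination of offsets. If it contains a hidden offset of level $j$ with coefficient at least $1/2$, then comparing volumes shows that the query lies in the support with probability at most $(4w/R_j)^m$. There are two cases.

*(a) We have $i\ge1$, and either $v=A_i$, or $v$ is the next sibling of $A_i$ and $\beta$ is its core in Move.* Then $w\le\rho_i$ and $W(\beta)\le\nu_i$. The last child of $A_i$ is hidden, because $\ell_k$ is good. In the first alternative, its offset has coefficient $1$. In the second, its coefficient and that of the hidden offset $\zeta_v$ sum to $1$. By (2) and $m\ge q$, the contribution is at most $C\hat s^{-q}\Theta_i$, where

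$$\Theta_i=\nu_i\,(\rho_i/R_{i-1})^m\,(D_i/\rho_i)^q.$$

*(b) All other bumps.* Now $v$ equals or descends from a later sibling $u$ of some $A_j$ with $j\ge i$, and $W(\beta)\le2\nu_{j+1}$. The coefficient of $\zeta_u$ is $1$, unless $\beta$ is the core in the *Move* of $u$. In that case, the coefficients of the offsets of $u$ and of its preceding sibling sum to $1$. That sibling is hidden, since we are not in case (a). Using (1), (2) and the monotonicity of $\nu_{j+1}/R_j^m$, the contribution is at most $C\hat s^{-q}\Theta_i'$, where

$$\Theta_i'=\nu_{i+1}\,(R_{i-1}/R_i)^m\,(D_i/R_{i-1})^q.$$

Put $E_i=\kappa(1.2)^{i-1}$. Since $m\ge3q+6$ and $q\ge2$,

$$\log_2\Theta_i\le(1.2-0.28m+0.72q)E_i+C(i+1)\le-0.48E_i+C(i+1),$$

$$\log_2\Theta_i'\le(1.44-0.2m+0.44q)E_i+C(i+1)\le-0.08E_i+C(i+1).$$

Thus $\sum_i(\Theta_i+\Theta_i')\to0$ as $\kappa\to\infty$. At most three bumps of each level exist at any time, and $N(2\rho_H/R_H)^m\le C\Theta_H'$. We can therefore fix $\kappa$, depending only on $\alpha$, so that

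$$\sum_{\beta\ne\beta_k}W(\beta)\,\mathbb P\{\beta\text{ is shown}\}\le\frac{\hat s^{-q}}{32},\qquad N\left(\frac{2\rho_H}{R_H}\right)^m\le\frac14.\tag{3}$$

By (2), the bump $\beta_k$ itself is shown with probability at most $C_1\hat s^{-q}$, for a constant $C_1\ge1$ depending only on $\alpha$.

**Step 6: All queries.** Let $\tau=\lceil\hat s^q/(16C_1)\rceil\le2\hat s^q$. For the analysis, keep a counter $k$ that starts at $1$ and stops at $N+1$. Update it after each query as follows.

- If a bump with owner at least $\ell_k$ is shown, increase $k$ by the largest $W(\beta)$ among such bumps.
- Otherwise, if $\tau$ queries have been made at the present value of $k$, increase $k$ by $1$.

While the counter is at most $k$, every bump shown so far has an owner before $\ell_k$.

For each $k\le N$, define an auxiliary run that uses the same randomness, but in which bumps with owner at least $\ell_k$ are removed from the answers and ignored by the counter. This run is independent of the offsets $\zeta_v$ with $v\ge\ell_k$. Its queries agree with the real ones up to and including the query that takes the real counter beyond $k$.

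Consider the first $\tau$ queries of this run after its counter reaches $k$, as far as they exist. Let $J_k$ be the sum of $W(\beta)$ over all removed bumps that would have been shown at these queries, omitting $\beta_k$ at the $\tau$-th query. Each call uses fresh Bernoulli variables, so (3) gives

$$\mathbb EJ_k\le\tau\hat s^{-q}/32+(\tau-1)C_1\hat s^{-q}\le1/8.$$

When the real counter leaves $k$, it either advances by at most $J_k$, or it advances by $1$ after exactly $\tau$ queries. After $T\le N\tau/2$ queries, it is thus at most $1+N/2+\sum_kJ_k$. By Markov's inequality, it reaches $N+1$ with probability at most $1/4$.

If the counter ends at some $k\le N$, the output equals that of the $k$-th auxiliary run. That output is independent of the offset of the root's last child, so it lies in $\mathcal Z$ with probability at most $(2\rho_H/R_H)^m$. A union bound over $k$ and (3) give $\mathbb P\{\hat x\in\mathcal Z\}\le1/4+1/4$. Finally, $N\tau/2\ge cM'\hat s^q$. ∎

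### B.4 Independent Copies: $T^*\ge cT_1$

Form disjoint groups of $d_0$ coordinates, with levels $s_j$, as follows.

- From each block $i$ that is not small, take $d_0$ coordinates and set $s_j=\sigma_i/d_0$.
- Sort the small blocks by decreasing level and take one coordinate from each. Cut this sequence into consecutive groups of size $d_0$, discarding any remainder. Let $s_j$ be the least level in the group.

Independent coordinate noise of level $s_j$ on group $j$ satisfies Assumption 1.2. Beyond the first $d_0$ small blocks, each level is at most the $s_j$ of the preceding group. Assumption 1.3 therefore gives $\sum_js_j^2\ge\|\sigma\|_2^2/(2d_0^2)$. Discard the groups with $s_j=0$, and set

$$E=\frac{4\varepsilon}{c_0},\qquad s=\frac{(\sum_js_j^2)^{1/2}}{E},\qquad\varepsilon_j=\frac{s_j}{s},\qquad M'=\frac{L\Delta}{L_0E^2}.$$

Then $\sum_j\varepsilon_j^2=E^2$. Take independent copies $F_j$ from Proposition B.1, with independent oracles, and define

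$$f(x)=\sum_j\frac{L_0\varepsilon_j^2}{L}\,F_j\Big(\frac{L\,x^{(j)}}{L_0\varepsilon_j}\Big),$$

where $x^{(j)}$ is the $j$-th group of coordinates. This function satisfies Assumption 1.1. Its gradient on group $j$ is $\varepsilon_j\nabla F_j$, and the rescaled oracle has level $\varepsilon_js=s_j$ there.

Suppose a method makes at most $cM'\max\{1,s\}^q$ calls. This budget is at least a constant multiple of $T_1$. Let $V\in[0,1]$ be the average, over the returned list, of

$$\sum_j(\varepsilon_j/E)^2\,\mathbf 1\{\|\nabla F_j\|\ge c_0\}.$$

For each $j$, simulating the other summands and returning a random element of the list gives a method for $F_j$. Proposition B.1 thus yields $\mathbb EV\ge1/2$, and so $\mathbb P\{V>1/4\}\ge1/3$.

The average of $\|\nabla f\|$ over the list is at least $c_0EV=4\varepsilon V$. Hence, for some realization of $f$, the method fails with probability at least $1/3>\delta$. This completes the proof of Theorem 2.1. ∎

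## C Missing Proofs from Section 3

### C.1 Technical Lemmas

**Lemma C.1.** *Let the inputs of Algorithm 1 be independent, with common mean $\mu$ and $\mathbb E\|X_j-\mu\|^\alpha\le s^\alpha$, where $s>0$. There is a constant $c_1=c_1(\alpha)>0$ such that, for all $x>0$,*

$$\mathbb P\{\|\mu_n-\mu\|>x\}\le4e^{-c_1n\varphi(x/s)}.$$

*Proof.* For independent centered vectors $\theta_j$, symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_j\theta_j\Big\|^\alpha\le2^\alpha\,\mathbb E\Big(\sum_j\|\theta_j\|^2\Big)^{\alpha/2}\le2^\alpha\sum_j\mathbb E\|\theta_j\|^\alpha.$$

Each average in round $k$ thus has expected distance at most $2s\lfloor n/k\rfloor^{-1/q}\le\lambda_k/48$ from $\mu$.

Suppose more than $k/2$ averages lie within $x/3$ of $\mu$. Then the selected ball has radius at most $2x/3$ and contains one of them, so $\|m_k-\mu\|\le x$. Markov's inequality and a union bound over subsets of the averages give

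$$\mathbb P\{\|m_k-\mu\|>x\}\le2^k\Big(\frac{\lambda_k}{16x}\Big)^{k/2}=\Big(\frac{\lambda_k}{4x}\Big)^{k/2}.\tag{4}$$

With probability at least $1-2^{1-k}$, we therefore have $\|m_j-\mu\|\le\lambda_j$ for every $j\ge k$. In that event $\|\mu_k-\mu\|\le2\lambda_k$. The later rounds project onto balls containing $\mu$, so they do not increase this distance.

For $x\le384s$, take $k=\lfloor n(x/(384s))^q\rfloor$. This bounds the probability in the lemma by $4\cdot2^{-n(x/(384s))^q}$, trivially so if $k=0$.

For $x>384s=2\lambda_n$, the event $\|\mu_n-\mu\|>x$ implies $\|m_n-\mu\|>x/2$. By (4), its probability is at most $(96s/x)^{n/2}$. Both bounds have the claimed form. ∎

The next lemma shows how the three norms arise. Define

$$I(u)=\min\big\{(u/\|\sigma\|_r)^q,\ \ln(e+u/\|\sigma\|_\infty)\big\}.$$

**Lemma C.2.** *Let $\hat g$ be the block-wise estimate formed from $n$ calls at a fixed point $x$. If $n\ge C(1+(\|\sigma\|_2/u)^q)$, then*

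$$\mathbb P\{\|\hat g-\nabla f(x)\|>u\}\le e^{-c_2nI(u)},\qquad c_2=2^{-q-1}c_1.$$

*Proof.* Blocks with $\sigma_i=0$ are estimated exactly, so we ignore them. The norms $Y_i$ of the block errors are independent. Put $z=2^{-q}c_1nI(u)$. Let $\pi_i=(\sigma_i/\|\sigma\|_r)^r$ if $r<\infty$, and $\pi_i=0$ otherwise. We first show that

$$\frac{zv^2}{u^2}\le\frac{z\pi_i}4+\frac{c_1n}2\,\varphi(v/\sigma_i)\qquad\text{for }0\le v\le u.\tag{5}$$

Write $y=v/\sigma_i$. Suppose $y\le1$. From $z\le2^{-q}c_1n(u/\|\sigma\|_r)^q$ we get

$$\frac{zv^2}{u^2}\le\frac14\,z^{1-2/q}\Big(\frac{\sigma_i}{\|\sigma\|_r}\Big)^2(c_1ny^q)^{2/q}\le\frac{z\pi_i+c_1ny^q}{4}.$$

The second step is the weighted AM–GM inequality with weights $2/r$ and $2/q$, and it is immediate when $q=2$. Since $y^q\le2\varphi(y)$ for $y\le1$, inequality (5) follows.

Suppose $y>1$. The function $\ln(e+y)/y^2$ decreases, so

$$\frac{zv^2}{u^2}\le\frac{c_1n}4\ln\Big(e+\frac u{\sigma_i}\Big)\frac{v^2}{u^2}\le\frac{c_1n}4\ln(e+y)\le\frac{c_1n}2\varphi(y).$$

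This proves (5).

For $n\ge4/c_1$, Bernoulli's inequality gives $e^{c_1n\varphi(y)/2}\ge(1+c_1ny^q/4)^2$. Integrating the tail bound of Lemma C.1 and using (5), we obtain

$$\mathbb E\,e^{z\min\{Y_i,u\}^2/u^2}\le1+\frac{8z}{u^2}\,e^{z\pi_i/4}\int_0^\infty\frac{v\,dv}{\big(1+c_1n(v/\sigma_i)^q/4\big)^2}\le\exp\Big(\frac{z\pi_i}4+\frac{Cz\sigma_i^2}{u^2n^{2/q}}\Big).$$

By the assumption on $n$, the product of these bounds over $i$ is at most $e^{z/2}$. An error larger than $u$ forces $\sum_i\min\{Y_i,u\}^2\ge u^2$. By Markov's inequality, this has probability at most $e^{-z/2}$. ∎

### C.2 Proof of Theorem 3.1 and Corollary 3.3

Let $e_t=\|\hat g_t-\nabla f(x_t)\|$ and $X_t=\min\{e_t,4G\}$.

**Descent.** The inner product of $\nabla f(x_t)$ with the normalized estimate is at least $\|\nabla f(x_t)\|-2e_t$, and it is also at least $-\|\nabla f(x_t)\|$. By smoothness,

$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\min\{e_t,\|\nabla f(x_t)\|\}+L\gamma^2/2.\tag{6}$$

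Suppose that $\sum_{t<K}X_t\le K\varepsilon/4$. We show by induction that $\|\nabla f(x_t)\|\le4G$. If this holds at all earlier steps, the minimum in (6) is at most the corresponding $X$ at each of them. Hence

$$f(x_t)-\inf f\le\Delta+\frac{3K\varepsilon^2}{8L}\le7\Delta.$$

The inequality $\|\nabla f\|^2\le2L(f-\inf f)$ now gives $\|\nabla f(x_t)\|\le\sqrt{14}\,G\le4G$. Summing (6) over $t$ yields

$$\frac1K\sum_{t<K}\|\nabla f(x_t)\|\le\frac{\Delta}{\gamma K}+\frac\varepsilon2+\frac\varepsilon4\le\varepsilon.$$

**Concentration.** It remains to show that $\sum_{t<K}X_t\le K\varepsilon/4$ with probability at least $1-\delta$. Let $u_0=\varepsilon/16$ and $h=8\ln(1/\delta)/(K\varepsilon)$. We claim that, for $u_0\le u\le4G$,

$$c_2nI(u)\ge2hu\qquad\text{and}\qquad c_2nI(u)\ge4\ln(u/u_0).\tag{7}$$

The ratio $u/I(u)$ is the maximum of the decreasing function $\|\sigma\|_r^qu^{1-q}$ and the increasing function $u/\ln(e+u/\|\sigma\|_\infty)$. Evaluating them at the respective endpoints gives $hu/I(u)\le C(T_2+T_3)/M$. This proves the first inequality.

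For the second, we use $n\ge C(1+(\|\sigma\|_2/u_0)^q)$ with a large constant $C$. This gives $n(u/\|\sigma\|_r)^q\ge C(u/u_0)^q$. With $k=\max\{1,\|\sigma\|_\infty/u_0\}$, Bernoulli's inequality also gives

$$n\ln(e+u/\|\sigma\|_\infty)\ge Ck\ln(1+u/\|\sigma\|_\infty)\ge C\ln(1+u/u_0).$$

So (7) holds. Lemma C.2 applies to every $u\ge u_0$, conditionally on the past. Therefore

$$\mathbb E[e^{hX_t}\mid\text{past}]\le e^{hu_0}+\int_{u_0}^{4G}he^{hu-c_2nI(u)}\,du\le e^{hu_0}+h\int_{u_0}^\infty\frac{u_0^2}{u^2}\,du\le e^{2hu_0}.$$

Iterating this bound and applying Markov's inequality,

$$\mathbb P\Big\{\sum_{t<K}X_t>K\varepsilon/4\Big\}\le e^{-hK\varepsilon/8}=\delta.$$

This proves Theorem 3.1. ∎

In the setting of Corollary 3.3, we have $T_1+T_2=3M$ and $T_3\asymp M^{3/2}/\ln M$. The first claim thus follows from Theorems 2.1 and 3.1.

For the second claim, we use the following bound of Juditsky & Nemirovski (2008). If $n$ independent centered vectors each satisfy $\mathbb E\exp(\|\theta\|^2/\sigma^2)\le e$, then their mean has norm larger than $u$ with probability at most $2e^{-cnu^2/\sigma^2}$. The sample mean therefore satisfies Lemma C.2 with $I(u)=u^2/\sigma^2$ and a different constant $c_2$. With this $I$, the proof above needs only $O(T_1+T_2)=O(M)$ calls. ∎

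### C.3 Proof of Theorem 3.2

We use a version of median elimination (Even-Dar et al., 2006). Let $\varepsilon'=c\varepsilon$ for a small constant $c$. Run Algorithm 2 with accuracy $\varepsilon'/4$ and failure probability $\delta/2$. It returns $2^J\asymp M$ candidates. When it succeeds, at least three quarters of them have gradient norm at most $\varepsilon'$.

In round $j=0,\dots,J-1$, there are $k_j=2^{J-j}$ candidates. Put $\eta_j=\varepsilon'(1/J+2^{-j/(2q)})$, and estimate the gradient at each candidate with

$$n_j=\left\lceil C\Big(1+\frac{\|\sigma\|_2^q}{\eta_j^q}+\frac{\ln(2J/\delta)}{k_jI(\eta_j)}\Big)\right\rceil$$

fresh calls. Keep the half with the smallest estimated norms.

**Correctness.** Since $1/I(\eta)\le1+(\|\sigma\|_2/\eta)^q$, we have $c_2n_jI(\eta_j)\ge8+8\ln(2J/\delta)/k_j$. The estimates are conditionally independent. By Lemma C.2, the probability that more than $k_j/8$ of them have error above $\eta_j$ is at most $2^{k_j}e^{-k_j}\delta/(2J)\le\delta/(2J)$.

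Suppose this does not happen, and suppose three quarters of the candidates have gradient norm at most $a$. Then at least $5k_j/8$ estimates have norm at most $a+\eta_j$, and so every retained estimate does. At most a quarter of the retained estimates have error above $\eta_j$. Hence at least three quarters of the retained candidates have gradient norm at most $a+2\eta_j$.

By induction, with probability at least $1-\delta$, the last candidate has gradient norm at most $\varepsilon'+2\sum_j\eta_j\le\varepsilon$.

**Cost.** The first two terms of $n_j$ contribute at most $CT_1$ calls in total, because $k_j\eta_j^{-q}\le2^J(\varepsilon')^{-q}2^{-j/2}$.

For the last term, use $\eta_j\ge\varepsilon'/J$, $J\asymp\ln M$ and

$$\ln(e+G/\|\sigma\|_\infty)\le CJ\ln\big(e+\varepsilon'/(J\|\sigma\|_\infty)\big).$$

Its total contribution is then at most

$$C\ln\frac{2J}{\delta}\left(J^{q+1}\frac{\|\sigma\|_r^q}{\varepsilon^q}+\frac{J^2}{\ln(e+G/\|\sigma\|_\infty)}\right)\le C\big(T_1+T_2\ln^{q+1}M+T_3\big).$$

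In the last step, we used $J^2\le C\sqrt M$ and absorbed the part proportional to $\ln(2J)$ into $T_1$. Adding the cost of Algorithm 2 completes the proof. ∎
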